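\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\no{\noindent}
\def\bE{\mathbf{E}}
\def\fH{\mathrm{H}}
\def\fA{\mathrm{A}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\sX{\mathsf{X}}
\def\Tr{\operatorname{Tr}}
\def\vol{\operatorname{vol}}
\def\Ent{\operatorname{Ent}}
\def\Prob{\operatorname{Prob}}

\title{The spectrum of a typical interaction matrix\\ in the Gardner problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We choose an $N\times N$ interaction matrix uniformly among those with zero diagonal and normalized rows that store $p$ random $\pm1$ patterns with margin $k\ge0$. If $p/N\to\alpha\in(0,\alpha_c(k))$, its eigenvalue distribution converges to an explicit density in the complex plane. The limit is the same as for a regularized pseudo-inverse learning rule plus a Gaussian matrix with independent rows.
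\end{abstract}

\section{Introduction and Main Results}

Gardner \cite{G} asked how large the set of interactions between $N$ Ising spins is for which $p$ given patterns are stable. Let the components $\xi_i^{(\mu)}$ of the patterns be independent symmetric signs. Let $X$ be the $p\times N$ matrix with entries $N^{-1/2}\xi_i^{(\mu)}$, and put $W=X^TX$. An interaction matrix, not necessarily symmetric, stores the patterns with margin $k$ if its $i$-th row belongs to
\begin{equation}
K_i=\{J\in\mathbb{R}^N:\ J\perp e_i,\ |J|^2=N,\ \xi_i^{(\mu)}(XJ)_\mu\ge k\ \text{ for all }\mu\}
\end{equation}
for every $i$. All limits below are taken as $N,p\to\infty$, $p/N\to\alpha>0$. We write $E$ for the average over all randomness, $u$ for a standard Gaussian variable, and
$$
\fH(x)=\Prob\{u>x\},\qquad \fA=-(\log \fH)',\qquad \alpha_c(k)=1/E\{(u+k)_+^2\}.
$$
Gardner computed the area of $K_i$ with replicas. Shcherbina and Tirozzi proved her formula, and we need the following part of their result \cite[Theorem 3]{ST1}.

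\begin{theorem}\label{thm:1}
If $k\ge0$ and $\alpha<\alpha_c(k)$, then $N^{-1}$ times the logarithm of the normalized area of $K_1$ converges in probability to a finite constant.
\end{theorem}

In \cite{ST2} the same authors studied the matrix of overlaps of a fixed number of samples of one row, for a smoothed Hamiltonian and Gaussian patterns. They showed that its entries have Gaussian fluctuations of order $N^{-1/2}$. In a matrix of size $N$, fluctuations of this order are large enough to shape the spectrum, and the network itself provides $N$ rows. These rows are dependent, because the $i$-th components of the patterns are the targets of row $i$ and are inputs of all the other rows. So we ask: \emph{what is the spectrum of a typical solution of Gardner's problem, and of the matrix of overlaps of its rows?}

Given the patterns, choose ${\bf J}_i\in K_i$ independently and uniformly, and let $M$ be the matrix with rows $M_i=N^{-1/2}{\bf J}_i$. If $K_i$ has zero area, $M_i$ may be any unit vector determined by the patterns.

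To state the answer, let $\omega=\sqrt q\,u$, where $q\in(0,1)$ solves Gardner's equation
\begin{equation}\label{q}
q=\alpha E\{m^2(\omega)\},\qquad m(\omega)=\sqrt V\,\fA\Big(\frac{k-\omega}{\sqrt V}\Big),\qquad V=1-q.
\end{equation}
Put
\begin{equation}\label{par}
\begin{gathered}
\rho=E\{m(\omega)\},\qquad t=-E\{m'(\omega)\},\qquad \sigma^2=E\{m^2(\omega)\}-\rho^2-qt^2,\\
D(w)=(1-t)(1-\alpha t)+tw,\\
a(w)=\frac{\rho\,(w-\alpha+\alpha t)}{D(w)},\qquad b^2(w)=\frac{V(1-t)}{D(w)}+\frac{\sigma^2w}{D^2(w)}.
\end{gathered}
\end{equation}
Bessel's inequality gives $\sigma^2\ge0$. Lemma \ref{lem:3} shows that $q$ exists and is unique, and that $0<t<1$, $\alpha t<1$. Let $\cN$ be the Marchenko--Pastur law, the limiting eigenvalue distribution of $W$. It has an atom $(1-\alpha)_+$ at $0$ and the density $(4\alpha-(w-1-\alpha)^2)_+^{1/2}/(2\pi w)$.

\begin{theorem}\label{thm:2}
Let $k\ge0$ and $0<\alpha<\alpha_c(k)$. The eigenvalue distribution of $M$ converges weakly, in probability, to a probability measure $\nu$ whose support is the closure of
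$$
\Omega=\Big\{\lambda\in\mathbb{C}:\ \int\frac{b^2}{|a-\lambda|^2}\,d\cN>1\Big\}.
$$
For $\lambda\in\Omega$ put $\Theta=|a-\lambda|^2+rb^2$, where $r=r(\lambda)>0$ is fixed by $\int b^2\Theta^{-1}d\cN=1$. Then $\nu$ is absolutely continuous, and its density in $\Omega$ is
\begin{equation}\label{dens}
\frac1\pi\left[r\int\frac{b^2}{\Theta^2}\,d\cN+\Big|\int\frac{(a-\lambda)b^2}{\Theta^2}\,d\cN\Big|^2\Big/\int\frac{b^4}{\Theta^2}\,d\cN\right].
\end{equation}
\end{theorem}

This rests on a comparison of $M$ with the matrix
\begin{equation}\label{Mhat}
\hat M=a(W)+\Gamma\, b(W),
\end{equation}
where the entries of $\Gamma$ are independent centred Gaussians of variance $1/N$, independent of the patterns.

\begin{theorem}\label{thm:3}
Let $k\ge0$ and $0<\alpha<\alpha_c(k)$. Fix $d\times d$ complex matrices $B_0=B_0^*$, $B_1$, $B_2=B_2^*$, and put
$$
\cL(M)=B_0\otimes I+B_1\otimes M+B_1^*\otimes M^T+B_2\otimes W.
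$$
The eigenvalue distributions of $\cL(M)$ and $\cL(\hat M)$ converge weakly, in probability, to the same nonrandom limit.
\end{theorem}

\begin{corollary}\label{cor:1}
Under the same assumptions:

(i) The overlap matrix $\{N^{-1}({\bf J}_i,{\bf J}_j)\}_{i,j\le N}$ has the same limiting eigenvalue distribution as $\hat M\hat M^T$.

(ii) The degree of symmetry $N^{-1}\sum_{i,j}M_{ij}M_{ji}$ converges in probability to $\alpha\rho^2/(1-\alpha t^2)$. For $k=0$ this value tends to $2/\pi$ as $\alpha\uparrow2$.

(iii) For $\alpha\ge1$ the support of $\nu$ is connected. For $\alpha<1$ it is either connected or has two components, of masses $1-\alpha$ and $\alpha$. For fixed $k$ and small $\alpha$ there are two components if $\fA(k)>1$, and one if $\fA(k)<1$.
\end{corollary}

\begin{remark}
Up to a factor and a shift, $a(W)$ is the learning rule $W(1+cW)^{-1}$ of \cite{DYD,FAB}, which interpolates between the Hebb and the pseudo-inverse rules. Thus a uniformly chosen solution contains this rule, with $c=t/D(0)$. The threshold $\fA(k)=1$ in (iii) is $k\approx0.30$. The theorems concern limiting distributions, and do not exclude $o(N)$ eigenvalues outside $\bar\Omega$.
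\end{remark}

The closest earlier work known to us is that of Gardner, Gutfreund and Yekutieli \cite{GGY}. They computed the typical symmetry non-rigorously for strongly diluted networks, and treated fully connected ones by simulation; see \cite{Th} for an approximate theory with a symmetry constraint. Spectra of networks given by explicit pseudo-inverse type formulas are studied in \cite{ALF,CL}. The circular law is known for log-concave matrices that are isotropic and unconditional \cite{AC}. Spectra of Gaussian models like (\ref{Mhat}) are computed in \cite{BCC,AFM}. What is new here is that $M$, which is given by no formula, behaves as such a model.

We borrow the cavity method from \cite{Me,ST1,Ta} and the treatment of small singular values from \cite{TV}. The splitting into a linear part and noise is familiar from kernel matrices \cite{CS}, and Lindeberg replacement for spectra from \cite{Ch}.

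As in \cite{ST1,ST2}, we first replace the constraints by a concave function. Let $X_i$ be $X$ with its $i$-th column set to zero, $W_i=X_i^TX_i$, and $y_\mu=\xi_i^{(\mu)}$. Denote by $\la\dots\ra$ the Gibbs average for
\begin{equation}\label{H}
-\mathcal{H}_i(J)=\sum_\mu g(y_\mu S_\mu)-\frac z2|J|^2,\qquad S=X_iJ,\quad J\perp e_i.
\end{equation}
We call $g$ \emph{regular} if it is concave, not affine, and $g',g'',g'''$ are continuous and bounded. If a probability measure $\mu$ has density $e^{-z|J|^2/2}$ times a log-concave function, then \cite{BL,BGL}
\begin{gather}
\operatorname{Var}_\mu F\le z^{-1}\mu(|\nabla F|^2),\qquad \mu(e^{F-\mu(F)})\le e^{\|F\|_{\rm Lip}^2/2z},\label{BL}\\
d_2^2(\mu',\mu)\le \frac2z\Ent(\mu'|\mu)\le z^{-2}\mu'\Big(\Big|\nabla\log\frac{d\mu'}{d\mu}\Big|^2\Big).\label{T}
\end{gather}
Here $d_2$ is the quadratic Wasserstein distance and $\Ent$ is relative entropy.

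Let $\bE$ be the average over $J$ and $y$ at fixed $X_i$. The key fact is that a row is an explicit linear function of $y$, plus a remainder which is almost orthogonal to all such functions.

\begin{proposition}\label{pro:1}
Let $g$ be regular and $z>0$. Every sequence of $N$ has a subsequence along which the following holds. There are constants $q\ge0$, $V>0$ such that $N^{-1}|\la J\ra|^2\to q$ and $N^{-1}\la|J|^2\ra\to q+V$ in $L^2$. Define the quantities (\ref{par}) using
$$
m(\omega)=V\frac{d}{d\omega}\log E_u\{e^{g(\omega+\sqrt Vu)}\}.
$$
Then $0<t<1$, $q=\alpha E\{m^2(\omega)\}$ and $zV=1-\alpha t$. Moreover, let
$$
Y=N^{-1/2}\big(J-\rho D(W_i)^{-1}X_i^Ty\big).
$$
There is $\epsilon_N=\epsilon_N(X_i)\to0$ in probability such that, for all complex matrices $L,P$ and vectors $c$,
\begin{gather}
\bE|(Y,Ly+c)|^2\le\epsilon_N\,\bE|Ly+c|^2,\label{Y1}\\
\bE|(Y,PY)-N^{-1}\Tr Pb^2(W_i)|^2\le\epsilon_N\|P\|^2.\label{Y2}
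\end{gather}
\end{proposition}

The product $(\cdot,\cdot)$ is bilinear. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$. For random quantities, $O(\cdot)$ means a bound in every $L^s$, $s<\infty$.

We use some standard facts (see, e.g., \cite{PS,Ve}). First, $\|X\|=O(1)$ and $\Prob\{\|X\|>C_0\}\le e^{-cN}$. Second, if $x$ has independent entries $\pm N^{-1/2}$, then
\begin{equation}\label{quad}
(x,Px)-N^{-1}\Tr P=O(\|P\|_2/N).
\end{equation}
Third, $\gamma=\int(c+tw)^{-1}d\cN$ is the unique positive solution of $1/\gamma=c+\alpha t/(1+t\gamma)$. So $\gamma=1/(1-t)$ exactly when $c=D(0)$, and differentiation in $c$ and $t$ gives
\begin{equation}\label{MP}
\int\frac{d\cN}{D}=\frac1{1-t},\quad \int\frac{d\cN}{D^2}=\frac1{(1-t)^2(1-\alpha t^2)},\quad \int\frac{w\,d\cN}{D^2}=\frac{\alpha}{1-\alpha t^2}.
\end{equation}

\section{Proof of Main Results}

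All lemmas of this section are proved in Section 3.

\medskip
\no{\it Proof of Proposition \ref{pro:1}}

\no In this proof we delete the $i$-th coordinate and write $X,W$ for $X_i,W_i$. The rows $x_\mu$ of $X$ are independent of $y$. Let $J^{(1)},J^{(2)},\dots$ be replicas with the same $X$ and $y$, and $R_{l,l'}=N^{-1}(J^{(l)},J^{(l')})$. A dot means that the Gibbs average is subtracted.

\begin{lemma}\label{lem:1}
Let $F=F(y,J^{(1)},\dots,J^{(r)})$, and let $d_\mu F$ be its increment when $y_\mu$ changes sign. With $\varkappa=C_r(1+\|X\|^2)$,
$$
\bE|F-\bE F|^2\le\varkappa\,\bE\Big(|\nabla F|^2+\sum_\mu|d_\mu F|^2\Big).
$$
If $F$ is a nonrandom function of the replicas alone, then $E|F-EF|^2\le E\{\varkappa|\nabla F|^2\}$.
\end{lemma}

The symmetry $(y,J)\to(-y,-J)$ gives $\bE J=0$. Hence, for every scalar random variable $F$,
\begin{equation}\label{cov}
\|\bE JJ^T\|\le\varkappa,\qquad |\bE FJ|^2\le\varkappa\,\bE F^2.
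\end{equation}
A Poincar\'e inequality bounds all moments of Lipschitz functions, so $N^{-1/2}|J|$ and the coordinates of $J$ are $O(1)$. By Lemma \ref{lem:1}, the total variances of $R_{1,2}$ and $R_{1,1}$ are at most $C/N$. Pass to a subsequence along which their means converge, and call the limits $q$ and $q+V$. The Cram\'er--Rao bound $\la\dot J\dot J^T\ra\ge(z+\|g''\|_\infty\|X\|^2)^{-1}$ shows that $V>0$.

Put $\cC=\bE\dot J\dot J^T$ and $\cQ=\bE\la J\ra\la J\ra^T$. A subscript $0$ will refer to the system without the last pattern. The bounds above hold for it too, with the same $q$ and $V$. Indeed, by (\ref{BL}) the density of $\la\dots\ra$ with respect to $\la\dots\ra_0$ is bounded in $L^2$, so the two Gibbs averages of an overlap differ by $O(N^{-1/2})$.

\begin{lemma}\label{lem:2}
Let $x=x_p$, $S=(x,J)$ and $\omega=\la S\ra_0$. Under $E\la\dots\ra_0$, the variables $\omega$, $S^{(1)}-\omega$, $S^{(2)}-\omega$ converge in law to independent centred Gaussians of variances $q,V,V$. Let $E_*$ be the average for this limit. If $\phi\in C^1$ and $|\phi|+|\nabla\phi|\le C(1+|\omega|)e^{C|S-\omega|}$, then
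\begin{equation}\label{cav}
\bE_0\,\phi(S,\omega)J\simeq E_*\{\partial_S\phi\}\,\cC_0x+E_*\{\partial_S\phi+\partial_\omega\phi\}\,\cQ_0x,
\end{equation}
where $\simeq$ means that the norm of the difference tends to zero in probability.
\end{lemma}

Put $\Lambda(S,\omega)=e^{g(S)}/E_ue^{g(\omega+\sqrt Vu)}$ and $[\psi]=E_*\{\psi\Lambda\,|\,\omega\}$. Gaussian integration by parts gives
\begin{gather*}
[S-\omega]=V[g']=m,\qquad [(S-\omega-m)^2]=V(1+m'),\\
[(S-\omega)(Vg'-m)]=Vm'.
\end{gather*}
Since $g'$ is nonincreasing and not constant, $-1<m'<0$, and so $0<t<1$. For $\phi=\psi\Lambda$, the two coefficients in (\ref{cav}) are $V^{-1}E_*[(S-\omega)\psi]$ and $E_*\frac{d}{d\omega}[\psi]$.

Suppose that $y_p=1$; if $y_p=-1$, replace $x$ by $-x$. By Lemma \ref{lem:2}, the law of $S-\omega$ under $\la\dots\ra_0$ converges in probability to that of $\sqrt Vu$. It is uniformly sub-Gaussian by (\ref{BL}), and $\omega=O(1)$. As $g$ is Lipschitz, the differences
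$$
e^{g(S)}/\la e^{g(S)}\ra_0-\Lambda,\qquad \la S\ra-\omega-m(\omega),\qquad V\la g'(S)\ra-m(\omega)
$$
tend to zero in every $L^s$. By (\ref{cov}) they can be neglected.

Put $f_\mu=y_\mu g'(y_\mu S_\mu)$. We apply (\ref{cav}) to $\phi=\psi\Lambda$, with $\psi$ equal in turn to $1$, $S-\omega-m$, $Vg'-m$, $\omega+m$ and $m$. This gives
\begin{align*}
\bE y_pJ&\simeq V^{-1}\rho\,\cC_0x,\\
\cC x=\bE\dot S_pJ&\simeq(1-t)\cC_0x,\\
V\bE\dot f_pJ&\simeq-t\,\cC_0x,\\
\cQ x=\bE\la S_p\ra J&\simeq V^{-1}(E_*m^2-qt)\,\cC_0x+(1-t)\cQ_0x,\\
V\bE\la f_p\ra J&\simeq V^{-1}E_*m^2\,\cC_0x-t\,\cQ_0x.
\end{align*}
All these vectors are $O(1)$, so the errors tend to zero in $L^2$. We eliminate $\cC_0x$ and $\cQ_0x$. By symmetry, for every $\mu$,
\begin{equation}\label{rows}
\begin{gathered}
\bE y_\mu J\simeq\frac{\rho\,\cC x_\mu}{V(1-t)},\qquad V(1-t)\bE\dot f_\mu J\simeq-t\,\cC x_\mu,\\
V(1-t)\bE\la f_\mu\ra J\simeq-t\,\cQ x_\mu+\frac{\rho^2+\sigma^2}{V(1-t)}\,\cC x_\mu.
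\end{gathered}
\end{equation}
On the other hand, integration by parts in $J$ gives exactly
$$
z\cC=I+\sum_\mu x_\mu(\bE\dot f_\mu J)^T,\qquad z\cQ=\sum_\mu x_\mu(\bE\la f_\mu\ra J)^T.
$$
Insert (\ref{rows}) and put $G=(zV(1-t)+tW)^{-1}$. Up to errors whose Hilbert--Schmidt norms are $o(\sqrt N)$ in probability,
\begin{equation}\label{mom}
\cC=V(1-t)G,\qquad \cQ=(\rho^2+\sigma^2)WG^2,\qquad \bE Jy^T=\rho GX^T.
\end{equation}
The trace of the first relation gives $N^{-1}\Tr G\to1/(1-t)$. Hence $zV=1-\alpha t$ and $G=D(W)^{-1}$. By (\ref{MP}), the trace of the second gives $q(1-\alpha t^2)=\alpha(\rho^2+\sigma^2)$, that is, $q=\alpha E_*m^2$.

By (\ref{mom}), $\|\bE Yy^T\|_2\to0$ and $N^{-1/2}\|N\bE YY^T-b^2(W)\|_2\to0$ in probability. Since $\bE Y=0$ and $\bE|Ly+c|^2=\|L\|_2^2+|c|^2$, this bounds the means in (\ref{Y1}) and (\ref{Y2}).

For the variances, note that $\|\bE YY^T\|\le C\varkappa/N$. Also, $\|GX^T\|\le C$, so the matrix with columns $d_\mu Y$ has norm at most $CN^{-1/2}$. Lemma \ref{lem:1} and the product rule for $d_\mu$ now bound the two variances by $C\varkappa^2N^{-1}\bE|Ly+c|^2$ and $C\varkappa^2N^{-1}\|P\|^2$. \hfill$\square$

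\medskip
\no{\it Proof of Theorem \ref{thm:3}}

\no We return to the original meaning of $X$ and $W$. For $\operatorname{Im}\zeta>0$ put $\Phi(M)=N^{-1}\log|\det(\cL(M)-\zeta)|$. Differentiation along a segment gives
\begin{equation}\label{lip}
|\Phi(M)-\Phi(M')|\le CN^{-1}\|M-M'\|_1\le CN^{-1}\sum_i|M_i-M_i'|.
\end{equation}
The matrix $\Gamma$ is asymptotically circular and free from $W$ \cite{CoS,MS}. So the eigenvalue distribution of $\cL(\hat M)$ has a nonrandom limit, and so does $\Phi(\hat M)$. All the eigenvalue distributions have second moments $O(1)$, and a measure on the line is determined by its logarithmic potential. It is therefore enough to prove that $\Phi(M)$ has the same limit in probability.

\smallskip
{\it Step 1. Reduction to regular $g$.}

\begin{lemma}\label{lem:3}
Let $k\ge0$ and $0<\alpha<\alpha_c(k)$. Equation (\ref{q}) has a unique solution in $(0,1)$, and $0<t<1$, $\alpha t<1$. Every sequence of $N$ has a subsequence for which there are $z>0$ and regular functions $g_\e$, $\e=1,\frac12,\frac13,\dots$, with the following properties. Proposition \ref{pro:1} holds along this subsequence for each $g_\e$, and its constants $q,V,\rho,t,\sigma$ tend to those of (\ref{q}), (\ref{par}) as $\e\to0$. If $\mu_\e$ is the Gibbs measure (\ref{H}) for $g_\e$, and $\mu_K$ is the law of ${\bf J}_i$ given the patterns, then
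$$
\lim_{\e\to0}\limsup_{N}N^{-1}E\{d_2^2(\mu_K,\mu_\e)\}=0.
$$
\end{lemma}

The matrix $\hat M$ depends continuously on the constants. By Lemma \ref{lem:3} and (\ref{lip}), we may thus assume that the rows of $\sqrt N M$ are sampled from (\ref{H}) with a regular $g$, and that Proposition \ref{pro:1} applies.

\smallskip
{\it Step 2. Dependence of the rows on one column of $X$.}
Fix $i$ and put $\hat y=Xe_i=N^{-1/2}y$. Below, each row is constructed from the patterns and its own Gaussian variables. Let $\cF$ be generated by $X_i$ and the Gaussian variables of all rows $j\ne i$. Call a vector or a scalar \emph{affine} if it equals $Ly+c$ with $\cF$-measurable $L,c$. Call a matrix \emph{admissible} if it is a sum of a bounded number of terms of the following kinds, with all bounds uniform in $j$:
\begin{itemize}
\item[(a)] a matrix of norm $O(N^{-1/2})$;
\item[(b)] $\beta w_1w_2^T$, where $w_1,w_2$ are affine vectors and $\beta,|w_1|,|w_2|=O(1)$;
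\item[(c)] a matrix with rows $N^{-1/2}s_jL_j\hat y$, where $s_j=O(1)$ is an affine scalar, $L_j$ is $\cF$-measurable and $\|L_j\|=O(1)$.
\end{itemize}

We claim the following. Suppose that $|Y|=O(1)$ and that $Y$ satisfies (\ref{Y1}) conditionally on $\cF$. If $\Delta$ is admissible and $P$ is $\cF$-measurable with $\|P\|\le C$, then
\begin{equation}\label{kill}
\Delta PY\simeq0,\qquad \Delta^TPY\simeq0.
\end{equation}
The vector $v=PY$ also satisfies (\ref{Y1}), which settles cases (a) and (b). In case (c) put $w_j=L_j\hat y$. Then
$$
|\Delta v|^2\le|v|\Big(\frac1N\sum_js_j^4|w_j|^2\Big)^{1/2}\Big(\frac1N\sum_j|(w_j,v)|^2\Big)^{1/2},
$$
and the last factor tends to zero by (\ref{Y1}). Next,
$$
|\Delta^Tv|^2=\frac1N\sum_{j,l}v_j\bar v_ls_js_l(w_j,w_l).
$$
By (\ref{quad}) and the Cauchy--Schwarz inequality, replacing $(w_j,w_l)$ by $N^{-1}\Tr L_j^TL_l$ costs $O(N^{-1/2})$. These traces form a nonnegative $\cF$-measurable matrix, so we can write them as $\sum_nc_{jn}c_{ln}$. The sum becomes $\sum_n|(v,w^n)|^2$, where $w^n_j=N^{-1/2}c_{jn}s_j$. The vectors $w^n$ are affine and $\sum_nE|w^n|^2\le C$. Thus (\ref{Y1}) proves (\ref{kill}).

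We now construct two kinds of rows. Put $G=D(W)^{-1}$, $G_i=D(W_i)^{-1}$, $c_1^2=V(1-t)D(0)$ and $c_2^2=Vt(1-t)+\sigma^2$. Given $X$, the matrix (\ref{Mhat}) can be realized as
$$
\hat M=\frac\rho t\big(I-(1-t)G\big)+(c_1\Gamma_1+c_2\Gamma_2X)G,
$$
where $\Gamma_1,\Gamma_2$ have independent centred Gaussian entries of variance $1/N$. Let $\hat M^\circ$ be the same expression with $X_i$ in place of $X$. We have $X=X_i+\hat ye_i^T$, and the Schur formula gives
$$
G=G_i-\frac{e_ie_i^T}{D(0)}+G_{ii}ww^T,\qquad w=e_i-tG_iX_i^T\hat y.
$$
Therefore $W-W_i$ is admissible, and so is $\hat M-\hat M^\circ$ after its rows $j\ge i$ are set to zero.

Further, $1/G_{ii}=D(0)+t(\hat y,(I-tX_iG_iX_i^T)\hat y)\to1-t$ by (\ref{quad}) and (\ref{MP}). The matrices $G-G_i$ and $GX^T-G_iX_i^T$ have bounded rank and norm. Hence
\begin{equation}\label{rowi}
E|\hat M_i-\ell-\hat Y|\to0,\qquad \ell=\rho G_iX_i^T\hat y,\qquad \hat Y=G_i(c_1\gamma_1+c_2X_i^T\gamma_2),
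\end{equation}
where $\gamma_1,\gamma_2$ are the $i$-th rows of $\Gamma_1,\Gamma_2$. Given $\cF$ and $y$, the vector $\hat Y$ is centred Gaussian with covariance $N^{-1}b^2(W_i)$. So it satisfies (\ref{Y1}) and (\ref{Y2}).

The second kind of row is $N^{-1/2}J^T_j$, where $J_j^0=0$ and
\begin{equation}\label{lang}
J_j^{l+1}=J_j^l-h\nabla\mathcal{H}_j(J_j^l)+\sqrt{2h}\,\gamma_j^l,\qquad 0\le l<T,
\end{equation}
with independent standard Gaussian vectors $\gamma_j^l\in e_j^\perp$. Suppose that $z\le\nabla^2\mathcal{H}_j\le\bar z$ and $h\le2/(z+\bar z)$. By \cite[Theorem 1]{DK}, the $d_2$-distance from the law of the last iterate to the Gibbs measure is at most
$$
(1-hz)^T\la|J|^2\ra^{1/2}+1.65\,(\bar z/z)\sqrt{hN}.
$$
When $\|X\|\le C_0$, we can take $\bar z$ independent of $N$. Given $\delta>0$, we can thus fix $h$ and $T$ so that, for large $N$, each such row can be coupled with an exact Gibbs row at mean distance at most $\delta$.

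\begin{lemma}\label{lem:4}
For $j>i$, let $J_j^{\circ l}$ be defined by (\ref{lang}) with the $i$-th column of $X$ and the $i$-th coordinates of the $\gamma_j^l$ set to zero. For every fixed $l$, the matrix with rows $N^{-1/2}(J_j^l-J_j^{\circ l})$ for $j>i$, and zero rows for $j\le i$, is admissible.
\end{lemma}

{\it Step 3. Replacement of the rows.}
Let $M^{[i]}$ have the rows of $\hat M$ for $j\le i$ and rows of the second kind for $j>i$. Then $M^{[N]}=\hat M$, and $E|\Phi(M^{[0]})-\Phi(M)|\le C\delta$ by (\ref{lip}). It remains to show that, for any sequence $i=i(N)$,
\begin{equation}\label{swap}
NE|\Phi(M^{[i]})-\Phi(M^{[i-1]})|\le C\delta+o(1),
\end{equation}
with $C$ independent of $\delta$.

Let $M'$ be $M^{[i]}$ with its $i$-th row replaced by $\ell$. By (\ref{lip}) and (\ref{rowi}), we may replace $M^{[i]}$ by $M'+e_i\hat Y^T$. At a cost $C\delta$, we may replace $M^{[i-1]}$ by $M'+e_iY^T$, where $Y$ is formed from an exact Gibbs row as in Proposition \ref{pro:1}.

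By Step 2, $M'$ and $W$ differ from $\cF$-measurable matrices by admissible ones. Let $\cL^\circ$ be formed from those $\cF$-measurable matrices, and put $\cR=(\cL(M')-\zeta)^{-1}$, $\cR^\circ=(\cL^\circ-\zeta)^{-1}$. The resolvent identity and (\ref{kill}) give
$$
\cR(I_d\otimes Y)\simeq\cR^\circ(I_d\otimes Y),
$$
and the same holds for the adjoints. By (\ref{Y1}) and (\ref{Y2}), each $N\times N$ block $\cR_{ll'}$ therefore satisfies
$$
(e_i,\cR_{ll'}Y)\simeq0,\quad (Y,\cR_{ll'}e_i)\simeq0,\quad (Y,\cR_{ll'}Y)\simeq N^{-1}\Tr\cR^\circ_{ll'}b^2(W_i).
$$
The same relations hold for $\hat Y$. With $\mathcal{U}=(I_d\otimes e_i,\ I_d\otimes Y)$ we have
$$
N\big(\Phi(M'+e_iY^T)-\Phi(M')\big)=\log\left|\det\left(I_{2d}+\begin{pmatrix}0&B_1\\B_1^*&0\end{pmatrix}\mathcal{U}^T\cR\,\mathcal{U}\right)\right|.
$$
The determinants for $Y$ and $\hat Y$ differ by $o(1)$ in probability. By (\ref{lip}), the logarithms are at most $C|Y|$ and $C|\hat Y|$ in absolute value, so they differ by $o(1)$ in $L^1$. This proves (\ref{swap}). Summing over $i$ and letting $\delta\to0$ completes the proof. \hfill$\square$

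\medskip
\no{\it Proof of Theorem \ref{thm:2}}

\no Put $Z=M-\lambda$ and $U_{N,\eta}(\lambda)=(2N)^{-1}\log\det(ZZ^*+\eta^2)$. The eigenvalue distribution of $M$ is $(2\pi)^{-1}$ times the Laplacian of $U_{N,0}$. We shall show that $U_{N,0}$ converges to
\begin{equation}\label{U}
U(\lambda)=\frac12\max_{r\ge0}\Big[\int\log(|a-\lambda|^2+rb^2)\,d\cN-r\Big].
\end{equation}

{\it Step 1. The limit for $\eta>0$.}
Let $\mathbf{c}$ be a circular element, free from $w$, in a von Neumann algebra with trace $\varphi$, where $w$ has law $\cN$. Apply Theorem \ref{thm:3} to the matrix with off-diagonal blocks $Z$ and $Z^*$. It gives, in probability,
$$
U_{N,\eta}\to U_\eta=\tfrac12\varphi\log(|a-\lambda+\mathbf{c}b|^2+\eta^2).
$$
The Fuglede--Kadison determinant is multiplicative \cite[Ch.~11]{MS}. So, as $\eta\downarrow0$, $U_\eta$ decreases to $\int\log b\,d\cN+\varphi\log|\mathbf{c}+\theta|$, where $\theta=(a-\lambda)/b$.

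The symmetrized law of $|\mathbf{c}+\theta|$ is the free convolution of the semicircle law and the symmetrized law of $|\theta|$ \cite{HL,BCC}. Thus $s=\eta\,\varphi((|\mathbf{c}+\theta|^2+\eta^2)^{-1})$ satisfies
$$
\int\frac{d\cN}{|\theta|^2+(\eta+s)^2}=\frac{s}{\eta+s}.
$$
It follows that
$$
\varphi\log(|\mathbf{c}+\theta|^2+\eta^2)=\int\log(|\theta|^2+(\eta+s)^2)\,d\cN-s^2,
$$
because both sides have derivative $2s$ and equal $2\log\eta+o(1)$ at infinity.

The equation for $s$ shows that $s\le1$ and that $(\eta+s)^2$ exceeds the maximizer in (\ref{U}). It also shows that any positive limit point of $(\eta+s)^2$, as $\eta\to0$, is a critical point in (\ref{U}). So $(\eta+s)^2$ tends to the maximizer, and $U_\eta\downarrow U$.

\smallskip
{\it Step 2. Small singular values.}

\begin{lemma}\label{lem:5}
There are events $\mathcal{A}_j$, determined by the patterns, whose common probability tends to one and on which the following holds. Let $\lambda\ne0$, let $\Pi$ be an orthogonal projection of rank $d\ge1$ in $\mathbb{C}^N$, and put $\varrho=|\Pi(M_j-\lambda e_j)|$. Conditionally on the patterns,
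$$
\Prob\{\varrho\le s\}\le C_\lambda N^{3/2}s^{1/2},\qquad\text{and}\qquad E\{\varrho^{-2}\}\le C(N/d)^3\ \text{ if }d\ge5.
$$
\end{lemma}

Let $I_0$ be the set of $j$ for which $\mathcal{A}_j$ fails, so that $E|I_0|=o(N)$. Fix $\lambda\ne0$ and a small $\delta$, and assume that $|I_0|\le\delta N$. Let $I_2$ consist of the last $\lceil\delta N\rceil$ indices outside $I_0$, and let $I_1$ contain all remaining indices.

Write $Z_0,Z_1$ for the matrices formed by the rows of $Z$ in $I_0,I_1$. Let $Z'$ be $Z_1$ with its rows projected on the orthogonal complement of the rows of $Z_0$. Then
\begin{equation}\label{det}
\log|\det Z|=\tfrac12\log\det Z_0Z_0^*+\tfrac12\log\det Z'Z'^*+\sum_{j\in I_2}\log\varrho_j.
\end{equation}
Here $\varrho_j$ is the distance from row $j$ to the span of the rows in $I_0\cup I_1$ and the earlier rows in $I_2$. The rows are independent given the patterns, so Lemma \ref{lem:5} applies to such distances. We bound the three terms from below.

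By the Cauchy--Binet formula, the first term is at least $\log|\det(M_{I_0\times I_0}-\lambda)|$. The integral over $\lambda\in\mathbb{C}$ of the negative part of this function is at most $C|I_0|$.

The second term is at least $\frac12\log\det(Z'Z'^*+\eta^2)-\frac12\eta^2\Tr(Z'Z'^*)^{-1}$. This trace is the sum, over $j\in I_1$, of the inverse squared distances from row $j$ of $Z$ to the span of the other rows in $I_0\cup I_1$. Its mean is therefore at most $C\delta^{-3}N$. Moreover $\|Z'-Z_1\|_1\le|I_0|^{1/2}\|Z\|_2=o(N)$ in probability. So (\ref{lip}) and the Fischer and Hadamard inequalities give, for $\eta\le1$,
$$
\tfrac12\log\det(Z'Z'^*+\eta^2)\ge\tfrac12\log\det(Z_1Z_1^*+\eta^2)-o(N)\ge N\big(U_{N,\eta}-C_\lambda\delta-o(1)\big).
$$

The negative part of the third term has mean at most
$$
C_\lambda\log N+C\sum_{d\le\lceil\delta N\rceil}\log(2N/d)\le C_\lambda\log N+CN\delta\log(1/\delta).
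$$

We also have $U_{N,0}\le U_{N,\eta}$. Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. We obtain $U_{N,0}\to U$ in measure on the product of the probability space and any disc. The squared moduli of the eigenvalues have sum at most $\|M\|_2^2=N$. Hence the eigenvalue distributions are tight, and $U_{N,0}$ is bounded in $L^2$ of the disc. So $E\int|U_{N,0}-U|\to0$ on every disc, and the eigenvalue distribution converges to the probability measure $\nu=\frac2\pi\partial_\lambda\partial_{\bar\lambda}U$.

\smallskip
{\it Step 3. The density.}
The integral defining $\Omega$ is infinite on $a(\operatorname{supp}\cN)$, so this set lies in $\Omega$. The maximizer in (\ref{U}) is $r(\lambda)$ in $\Omega$ and $0$ elsewhere. By the implicit function theorem it is smooth in $\Omega$, and near $\partial\Omega$ it is the positive part of a smooth function. Thus $2\partial_{\bar\lambda}U=\int(\lambda-a)\Theta^{-1}d\cN$ is locally Lipschitz, and $\nu$ is absolutely continuous.

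Outside $\bar\Omega$, the function $U=\int\log|a-\lambda|\,d\cN$ is harmonic. In $\Omega$ we have
$$
\partial_\lambda r\int b^4\Theta^{-2}d\cN=\int(a-\bar\lambda)b^2\Theta^{-2}d\cN,
$$
and one more differentiation gives the positive density (\ref{dens}). \hfill$\square$

\medskip
\no{\it Proof of Corollary \ref{cor:1}}

\no For (i), apply Theorem \ref{thm:3} to the matrix with off-diagonal blocks $M$ and $M^T$.

For (ii), formula (\ref{MP}) gives $\int a^2d\cN=\alpha\rho^2/(1-\alpha t^2)$ and $\int(a^2+b^2)d\cN=1$. By Theorem \ref{thm:3}, the limiting laws for $(M+M^T)/2$ and $(M-M^T)/2\mathrm{i}$ have second moments $\int(a^2+b^2/2)d\cN$ and $\int b^2d\cN/2$. These add up to $1$, as do the second moments at finite $N$. By Fatou's lemma both second moments converge, and their difference is $N^{-1}\Tr M^2$. If $k=0$ and $\alpha\uparrow2$, then $q\to1$ by (\ref{uniq}) below, so $\rho\to(2\pi)^{-1/2}$ and $t\to1/2$.

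For (iii), let $I(\lambda)$ be the integral defining $\Omega$. It decreases in $|\operatorname{Im}\lambda|$, so it suffices to consider real $\lambda$. There $I$ is monotone on the two rays outside $a(\operatorname{supp}\cN)$. It is convex in the gap of this set, which exists only for $\alpha<1$. This bounds the number of components. Their masses are given by the flux of $\nabla U$ around them, and $U=\int\log|a-\lambda|\,d\cN$ outside $\bar\Omega$.

As $\alpha\to0$, we have $q\to0$, $a(0)\to0$ and $b(0)\to1$, while $a\to\fA(k)$ uniformly on the rest of $\operatorname{supp}\cN$. If $\fA(k)>1$, then $I(\lambda)\to\lambda^{-2}<1$ for $1<\lambda<\fA(k)$. If $\fA(k)<1$, the atom of $\cN$ alone makes $I>1$ in the whole gap. \hfill$\square$

\section{Auxiliary results}

\no{\it Proof of Lemma \ref{lem:1}}

\no The argument is a variant of the covariance bounds in \cite[Proposition 2]{ST2}. Let $x'_\mu$ be $-y_\mu x_\mu$ for the first statement, and an independent copy of $y_\mu x_\mu$ for the second. Let $X'$ have rows $x'_\mu$. Replacing one vector $y_\mu x_\mu$ by $x'_\mu$ multiplies the Gibbs measure of the replicas by a density
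$$
\pi_\mu=\mathrm{const}\cdot\prod_{l\le r}\exp\{g((x'_\mu,J^{(l)}))-g(y_\mu(x_\mu,J^{(l)}))\}.
$$
The Lipschitz constant of $\log\pi_\mu$ is bounded, so $\la\pi_\mu^2\ra\le C$ by (\ref{BL}). For $c\in\mathbb{R}^p$,
$$
\Big|\nabla\sum_\mu c_\mu\pi_\mu\Big|^2\le C(\|X\|+\|X'\|)^2\sum_\mu c_\mu^2\pi_\mu^2.
$$
By (\ref{BL}), the covariance matrix of the $\pi_\mu$ has norm at most $C(\|X\|+\|X'\|)^2$. By duality,
$$
\sum_\mu|\la F\pi_\mu\ra-\la F\ra|^2\le C(\|X\|+\|X'\|)^2\la|\dot F|^2\ra.
$$
Now apply the Efron--Stein inequality to $\la F\ra$. The explicit dependence of $F$ on $y$ contributes at most $C\sum_\mu\bE|d_\mu F|^2$. Adding the Gibbs variance, and using $\la|\dot F|^2\ra\le z^{-1}\la|\nabla F|^2\ra$, we obtain both statements. \hfill$\square$

\medskip
\no{\it Proof of Lemma \ref{lem:2}}

\no Take two families $\{J^{(l)}\}_{l\le r}$ and $\{J'^{(l)}\}_{l\le r}$ of replicas of the system without the last pattern. They have the same $X$ but independent $y$, and neither depends on $x$. Overlaps within a family tend to $q+V\delta_{ll'}$. Overlaps between the families tend to zero by (\ref{cov}). The coordinates are $O(1)$, so the largest is $o(\sqrt N)$ in probability.

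By the Lindeberg theorem, the law of $(S^{(l)},S'^{(l)})_{l\le r}$ with respect to $x$ converges in probability. The limit is the law of two independent Gaussian vectors with covariance $q+V\delta_{ll'}$. Also,
\begin{equation}\label{mean}
\la(\omega-\omega_r)^2\ra_0\le\frac1{z(r-1)},\qquad \omega_r=\frac1{r-1}\sum_{l=2}^rS^{(l)}.
\end{equation}
This proves the first assertion.

Next we construct a Stein kernel, as in \cite{CFP}. For functions $F$ of the $r$ replicas, Lemma \ref{lem:1} gives $|\bE_0F\,(v,J^{(1)})|^2\le\varkappa^2|v|^2\,\bE_0|\nabla F|^2$. By the Riesz theorem there are matrix functions $\tau_l$ of the replicas, not depending on $x$, with
$$
\bE_0FJ^{(1)}=\sum_l\bE_0\tau_l\nabla_lF,\qquad \|\bE_0\tau_l\tau_l^T\|\le\varkappa^2.
$$
Let $\psi(S^{(1)},\dots,S^{(r)})$ have bounded continuous derivatives, and put $\chi_l=\partial_l\psi-E_*\partial_l\psi$. Then
\begin{equation}\label{stein}
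\bE_0\psi J^{(1)}-\sum_lE_*\{\partial_l\psi\}\,\bE_0S^{(l)}J^{(1)}=\sum_l\bE_0\chi_l\tau_lx.
\end{equation}
Drop the index $l$ and use a prime for the second family. We have
$$
|\bE_0\chi\tau x|^2=\bE_0\bE_0'\,\chi\chi'(x,\tau^T\tau'x),\qquad \bE_0\bE_0'\|\tau^T\tau'\|_2^2=\|\bE_0\tau\tau^T\|_2^2\le N\varkappa^4.
$$
By (\ref{quad}), replacing $(x,\tau^T\tau'x)$ by $N^{-1}\Tr\tau^T\tau'$ changes the expectation by at most $CN^{-1/2}$. This trace is bounded in $L^2$ and does not depend on $x$. The average of $\chi\chi'$ over $x$ is bounded and tends to zero in probability. Hence the right side of (\ref{stein}) tends to zero in $L^2$.

Now $\bE_0S^{(l)}J^{(1)}=\cQ_0x+\delta_{l1}\cC_0x$. For $\phi$ of compact support take $\psi=\phi(S^{(1)},\omega_r)$, let $N\to\infty$, and then let $r\to\infty$. The error of replacing $\omega$ by $\omega_r$ is controlled by (\ref{mean}) and (\ref{cov}), whose constant does not depend on $r$. This proves (\ref{cav}) for such $\phi$. In general $\phi(S,\omega)$ is bounded in $L^4$ and $(S,\omega)$ is tight, so a cutoff and (\ref{cov}) finish the proof. \hfill$\square$

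\medskip
\no{\it Proof of Lemma \ref{lem:3}}

\no We work in $e_i^\perp=\mathbb{R}^n$, $n=N-1$. Let $\sX$ be the matrix with rows $y_\mu x_\mu$, and put $K=K_i$, $\cK=\{J:\sX J\ge k\}$. Inequalities between vectors are coordinatewise. Since $k\ge0$, the set
$$
\hat K=[0,1]K=\{J:\ |J|\le\sqrt N,\ \sX J\ge k|J|/\sqrt N\}
$$
is convex and contains $\cK\cap\{|J|\le\sqrt N\}$.

Let $\mathcal{A}_i$ be the event on which the following three properties hold:
\begin{itemize}
\item $\|\sX\|\le C_0$;
\item $|\sX^Tv|\ge|v|/2$ for all $v$ with at most $c_0N$ nonzero entries;
\item some $J^*$ satisfies $|J^*|\le(1-2\delta_0)\sqrt N$ and $\sX J^*\ge k+2\delta_0$.
\end{itemize}
For small fixed $c_0,\delta_0>0$ its probability tends to one. The second property is the restricted isometry property of sign matrices \cite{BDDW}. The third follows from Theorem \ref{thm:1} with a slightly larger margin. We argue on $\mathcal{A}_i$; for fixed $\e$, its complement contributes $o(N)$ to $E\,d_2^2$.

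Splitting off the $\lfloor c_0N\rfloor$ largest entries of $v$, we get
\begin{equation}\label{kash}
|v|\le C(|\sX^Tv|+N^{-1/2}|v|_1)\qquad\text{for all }v\in\mathbb{R}^p.
\end{equation}
Put $\mathcal{B}=\{v:|v|_\infty\le\delta_0,\ |\sX v|_\infty\le\delta_0\}$. Vaaler's theorem \cite{V} says that every central section of a cube of side one has volume at least one. Apply it to the image of a subspace $F$ under $v\mapsto(v,\sX v)$. We obtain
\begin{equation}\label{vaal}
\vol(\mathcal{B}\cap F)\ge c^{\dim F},\qquad J^*+\mathcal{B}\subset\{|J|\le(1-\delta_0)\sqrt N,\ \sX J\ge k+\delta_0\}.
\end{equation}

{\it Choice of $z$.} Let $P_z$ be the centred Gaussian measure with covariance $z^{-1}I$, and put $\mu^z=P_z(\,\cdot\,|\cK)$. Since $s\cK\subset\cK$ for $s\ge1$, $P_z(\cK)$ is nonincreasing in $z$. Differentiating, we get $\mu^z(|J|^2)\ge n/z$.

For $z\ge1/2$, (\ref{vaal}) gives $-\log P_z(\cK)\le CN+z(1-\delta_0)^2N/2$. By (\ref{T}),
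\begin{equation}\label{second}
N^{-1/2}\mu^z(|J|^2)^{1/2}\le z^{-1/2}+\big((1-\delta_0)^2+C/z\big)^{1/2}.
\end{equation}
So $R_N(z)=N^{-1}E\{\mu^z(|J|^2)\,|\,\mathcal{A}_i\}$ equals $1$ at some $z_N\in[1/2,C]$. Pass to a subsequence with $z_N\to z$. By (\ref{BL}), $-2R_N/z\le R_N'\le0$, so $R_N(z)\to1$.

\smallskip
{\it Softening the constraints.} The function $\Psi(v)=\log P_z\{\sX J\ge k-v\}$ on $\mathbb{R}^p$ is concave by Pr\'ekopa's theorem. It is nondecreasing and nonpositive, and $\Psi(-\delta_0,\dots,-\delta_0)\ge-CN$ by (\ref{vaal}). So a supergradient $\kappa$ of $\Psi$ at $0$ satisfies $\kappa\ge0$ and $|\kappa|_1\le CN$.

Differentiating $w\mapsto\Psi(\sX w)=\log P_z(\cK-w)$ at $0$ gives $\sX^T\kappa=z\mu^z(J)$. Now (\ref{second}) and (\ref{kash}) yield $|\kappa|^2\le CN$.

Take the function of \cite{ST1,ST2} with a shifted margin,
$$
\tilde g(s)=\log\fH\big((k-\e^{1/4}-s)/\sqrt\e\big),
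$$
and let $\tilde\mu$ be its Gibbs measure. If the $v_\mu$ are independent Gaussians of mean $\e^{1/4}$ and variance $\e$, then
$$
\int e^{\sum_\mu\tilde g((\sX J)_\mu)}dP_z=E_ve^{\Psi(v)}\le\exp\{\Psi(0)+\e^{1/4}|\kappa|_1+\e|\kappa|^2/2\}.
$$
Since $\tilde g\ge\log\fH(-\e^{-1/4})$ on $[k,\infty)$, we get $\Ent(\mu^z|\tilde\mu)\le C\e^{1/4}N$. By (\ref{T}), $d_2^2(\mu^z,\tilde\mu)\le C\e^{1/4}N$.

Let $g_\e=\tilde g$ on $[-L,\infty)$. Continue it to the left by multiplying $\tilde g''$ by a smooth cutoff with values in $[0,1]$ that vanishes below $-L-1$. Then $g_\e$ is regular and $|g_\e'(s)-\tilde g'(s)|\le\e^{-1}(-L-s)_+$. By (\ref{T}),
$$
d_2^2(\tilde\mu,\mu_\e)\le C\e^{-2}\sum_\mu\tilde\mu\big((-L-(\sX J)_\mu)_+^2\big).
$$
The function $e^{\tilde g}$ is increasing, so removing the $\mu$-th pattern from $\tilde\mu$ can only increase the $\mu$-th term. The resulting measure does not depend on this pattern. Its mode has squared norm at most $2p|\tilde g(0)|/z$, so by strong log-concavity its mean of $|J|^4$ is at most $C_\e N^2$. Averaging over the $\mu$-th pattern bounds the term by $C_\e/L^2$. Choosing $L=L(\e)\ge1/\e$ large enough, we obtain
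\begin{equation}\label{soft}
E\{d_2^2(\mu^z,\mu_\e)\,|\,\mathcal{A}_i\}\le C\e^{1/4}N.
\end{equation}

Take a diagonal subsequence along which Proposition \ref{pro:1} holds for all $g_\e$, with constants $q_\e,V_\e$. The square root of the second moment is $1$-Lipschitz for $d_2$. So (\ref{soft}) and $R_N(z)\to1$ imply that $q_\e+V_\e\to1$, and that $N^{-1}\mu^z(|J|^2)\to1$ in probability. The density of $\mu^z$ is at most $e^{CN}$, so the trace of its covariance is at least $cN$. Hence $\liminf V_\e>0$.

\smallskip
{\it Return to the sphere.} Fix a small $s>0$. By (\ref{BL}), with probability tending to one, $\mu^z$ gives mass at least $1/2$ to $\{|N^{-1/2}|J|-1|\le s\delta_0\}$. The map $J\mapsto(1-s)J+sJ^*$ sends the part of $\cK$ in this shell into $\hat K$. Therefore
$$
\int_{\cK}e^{-z|J|^2/2}dJ\le2(1-s)^{-n}e^{-zN(1-s)^2/2}\vol\hat K.
$$
The set $[1,2^{1/n}]K$ lies in $\cK$ and has the same volume as $\hat K$. The uniform measure on it thus has entropy at most $CsN+C$ relative to $\mu^z$, and it is within $CN^{-1/2}$ of $\mu_K$ in $d_2$. By (\ref{T}), $N^{-1}d_2^2(\mu_K,\mu^z)\to0$ in probability. This quantity is bounded by (\ref{second}), so together with (\ref{soft}) we get the last assertion of the lemma.

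\smallskip
{\it The constants.} As $\e\to0$, $e^{g_\e(s)}\to\mathbf{1}_{s>k}$ boundedly for $s\ne k$. Take a limit point $(q,1-q)$ of $(q_\e,V_\e)$; we know that $q<1$. Along the corresponding sequence, $m_\e$ and $m'_\e$ converge locally uniformly to the function $m$ of (\ref{q}) and to $m'$. Since $|m'_\e|\le1$, the Gaussian averages converge as well.

Proposition \ref{pro:1} now gives (\ref{q}), whence $q>0$, and also $1-\alpha t=zV>0$. From $0<\fA'<1$ we get $0<t<1$. With $x^2=q/(1-q)$, equation (\ref{q}) reads
\begin{equation}\label{uniq}
\frac1\alpha=E\Big\{x^{-2}\fA^2\big(x(u+k\sqrt{1+x^{-2}})\big)\Big\}.
\end{equation}
Since $\fA(s)>s_+$, we have $s\fA'(s)<\fA(s)$. So $\fA(xc)/x$ strictly decreases in $x$, and it increases in $c$. The right side of (\ref{uniq}) therefore decreases strictly from $\infty$ to $1/\alpha_c(k)$. The solution is unique, and the constants converge. \hfill$\square$

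\medskip
\no{\it Proof of Lemma \ref{lem:4}}

\no Fix $j$ and omit this index from $J_j^l$ and $\gamma_j^l$. Let $X^\circ$ be $X$ with columns $i$ and $j$ set to zero, and put $f(S)_\mu=\xi_j^{(\mu)}g'(\xi_j^{(\mu)}S_\mu)$. The map $f$ and the vectors $S^l=X^\circ J^{\circ l}$ are $\cF$-measurable. Write $J^l=J^{\circ l}+v^l+s^le_i$ with $v^l\perp e_i$. Then (\ref{lang}) becomes
\begin{align*}
v^{l+1}&=(1-hz)v^l+hX^{\circ T}F^l,\qquad F^l=f(S^l+X^\circ v^l+s^l\hat y)-f(S^l),\\
s^{l+1}&=(1-hz)s^l+h(\hat y,f(S^l))+h(\hat y,F^l)+\sqrt{2h}\,(\gamma^l,e_i).
\end{align*}
We show by induction that
\begin{equation}\label{ind}
s^l=\bar s^l+O(N^{-1/2}),\qquad v^l=\sum_{r<l}\bar s^rL^{l,r}\hat y+O(N^{-1/2}).
\end{equation}
Here the $\bar s^r$ are affine and $O(1)$, the $L^{l,r}$ are $\cF$-measurable of norm $O(1)$, and the errors are measured in the Euclidean norm. For $l=0$ everything vanishes.

Assume (\ref{ind}) up to step $l$. Then $X^\circ v^l+s^l\hat y=\theta+O(N^{-1/2})$, where $\theta=\sum_{r\le l}\bar s^r\tilde L^r\hat y$ with matrices $\tilde L^r$ of the same kind. By the Khinchin inequality each coordinate of $\theta$ is $O(N^{-1/2})$, so $(\sum_\mu\theta_\mu^4)^{1/2}=O(N^{-1/2})$. As $g''$ and $g'''$ are bounded,
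$$
F^l=\sum_{r\le l}\bar s^rf'(S^l)\tilde L^r\hat y+O(N^{-1/2}).
$$
This gives the required form of $v^{l+1}$.

By (\ref{quad}), $(\hat y,f'(S^l)\tilde L^r\hat y)$ equals an $\cF$-measurable number up to $O(N^{-1/2})$. The term $(\hat y,f(S^l))$ is affine, and it is $O(1)$ because $g'$ is bounded. This gives the required form of $s^{l+1}$.

By (\ref{ind}), the matrix of the lemma is a sum of $l$ terms of kind (c), one of kind (b) for the $i$-th column, and one of kind (a). \hfill$\square$

\medskip
\no{\it Proof of Lemma \ref{lem:5}}

\no We use the event $\mathcal{A}_j$ and the sets $\hat K$, $\mathcal{B}$ from the proof of Lemma \ref{lem:3}. A uniform point of $\hat K$ can be written as $\hat J=\beta\sqrt NM_j$ with a random $\beta\in[0,1]$.

For the first bound, take a unit vector in the range of $\Pi$, and consider the real and imaginary parts of its scalar product with $M_j-\lambda e_j$. One of them gives $\varrho\ge|(v,M_j)-c|$, with real $v\perp e_j$ and $c$ such that
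$$
|v|\le1,\qquad |c|\le|\lambda|,\qquad |v|^2+c^2\ge\min(1,|\lambda|^2)/2.
$$
The quadratic form $Q(J)=(v,J)^2-c^2|J|^2$ has norm at least $(|v|^2+c^2)/3$. The body $\hat K$ contains a ball of radius $\delta_0$, so $\sup_{\hat K}|Q|\ge c_\lambda>0$. If $\varrho\le s$, then $|Q(\hat J)|\le(1+|\lambda|)Ns$.

The inequality of Brudnyi and Ganzburg \cite{BG} states that
$$
\sup_{\hat K}|Q|\le(4n\vol\hat K/\vol\mathcal{E})^2\sup_{\mathcal{E}}|Q|
$$
for every quadratic polynomial $Q$ and every measurable subset $\mathcal{E}$ of a convex body $\hat K\subset\mathbb{R}^n$. This gives the first bound.

For the second, note that $\operatorname{Re}\Pi=(\Pi+\bar\Pi)/2\ge\Pi/2$. So there is a real subspace $F_0$ of dimension $d$ with $|\Pi v|^2\ge|\Pi_{F_0}v|^2/2$ for all real $v$. Suppose that $\varrho\le s$ for some value $v_0$ of $M_j$. Choose $F\subset F_0$ of dimension $d'=d-2$, orthogonal to $v_0$ and $e_j$. Then $\varrho\le s$ implies $|\Pi_F\hat J|\le3s\sqrt N$.

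By the Rogers--Shephard inequality \cite{RS}, the volume of any section of $\hat K$ orthogonal to $F$, multiplied by $\vol\Pi_F\hat K$, is at most $\binom{n}{d'}\vol\hat K$. By (\ref{vaal}), $\vol\Pi_F\hat K\ge c^{d'}$. So the density of $\Pi_F\hat J$ is at most $(CN/d')^{d'}$, and
$$
\Prob\{\varrho\le s\}\le\big(Cs(N/d')^{3/2}\big)^{d'}.
$$
Since $d'\ge3$, integration in $s$ gives the second bound. \hfill$\square$

\end{document}
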